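\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\iu}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Target Controllability Scores at Long Horizons:\\ Convergence, Oscillation, and Robust Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Target controllability scores rank $m$ designated nodes of a linear network by optimizing an output controllability Gramian over a finite horizon. We study their behavior as the horizon tends to infinity, a problem posed by Sato. For almost every system matrix, this behavior is governed by the $m$th eigenvalue in order of decreasing real part. The average-energy score converges unless this eigenvalue is unstable and nonreal. The volumetric score converges unless it is the first member of an unstable conjugate pair. In the remaining cases, the only possible limits give the entire budget to one node. For large Gaussian networks, the two scores have no limit for asymptotically one half and one quarter of all target sizes, respectively. Nevertheless, under an explicit generic condition, each criterion admits a fixed allocation whose average energy or Gramian determinant is asymptotically within a factor of two of the optimum, and this factor is sharp. Two further results need no genericity. The time average of the minimum-norm score exists for every output controllable system. Both target scores converge for every cooperative network without exponentially growing modes, including every directed Laplacian network.
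\end{abstract}

\begin{IEEEkeywords}
Controllability, convex optimization, infinite horizon, network centrality, target control
\end{IEEEkeywords}

\section{Introduction}

Deciding where to intervene in a dynamical network requires a measure of how much each node contributes to steering it. Structural controllability indicates whether steering is possible \cite{liu}, and Gramian-based metrics quantify its cost \cite{pasqualetti,summers}. Sato and Terasaki \cite{terasaki} turned such metrics into centralities by distributing a unit actuation budget over the nodes. Maximizing the reachable volume gives the volumetric controllability score (VCS), and minimizing the average control energy gives the average-energy controllability score (AECS).

Often only some of the variables matter. For this situation, Sato \cite{sato} introduced the controllability allocation score (CAS), which optimizes an output controllability Gramian, and its nodewise version, the target controllability score (TCS). These scores depend on a horizon $T$ chosen by the user. In the brain-network experiments of \cite{sato}, the five regions ranked highest by the target VCS at $T=1$ and at $T=100$ are disjoint. When an application has no natural deadline, one would like to remove this dependence by letting $T\to\infty$.

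For full-state scores, stabilization at long horizons was observed numerically in \cite{kawamura}, and the effect of source-like nodes was analyzed in \cite{oed}. The strongest result known to us is due to Umezu and Sato \cite{umezu}. They rescale the Gramian mode by mode and prove that the scores converge, provided that the limit problem has a unique solution and, for the AECS, that the system has a stable eigenvalue. For target control, Duan \emph{et al.} \cite{duan} studied how the energy scales with the horizon in undirected discrete-time networks with fixed inputs. A long-horizon theory of target scores, especially for marginally stable and unstable systems, is posed as an open problem in \cite[Section~VI-B]{sato}. The obstacle is that the output map mixes modes with different growth rates.

We address two questions. When does a target score have an infinite-horizon limit? What should be used when it has none? Our contributions are the following.
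\begin{enumerate}
\item We derive limit problems for every output controllable system (Theorem~\ref{thm:general}). They can depend on a phase that never settles. For almost every system matrix, we obtain a convergence criterion for the TCS in terms of one eigenvalue, which is exact apart from limits concentrated on a single node (Theorem~\ref{thm:generic}). Nonconvergence is common: in large Gaussian networks, it occurs for asymptotically $1/4$ of the target sizes for the VCS and $1/2$ for the AECS (Theorem~\ref{thm:gauss}).

\item We prove that both target scores converge for every cooperative network with no eigenvalue in the open right half-plane, and for every target set (Theorem~\ref{thm:coop}). This covers the directed Laplacian models of \cite{kawamura,sato}. For this class, it removes the hypotheses of \cite{umezu} in the full-state case as well.

\item We give two substitutes for a missing limit. Under a generic nondegeneracy condition, one convex program per criterion yields a fixed allocation that asymptotically loses at most a factor of two. The factor is sharp and does not depend on any dimension (Theorem~\ref{thm:robust}). For every output controllable system, the minimum-norm score has a time average, and it converges if the spectrum is real (Theorem~\ref{thm:mean}).
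\end{enumerate}

Several tools come from earlier work. Theorem~\ref{thm:general} starts from the full-state scaling of \cite{umezu}; see also \cite{belabbas}. Its phases reflect the classical fact that linear flows on Grassmannians approach invariant tori \cite{shayman}. Deducing generic uniqueness from differentiability of a value function is a standard device; see, e.g., \cite{bolte}. Theorem~\ref{thm:robust} uses the first-order argument of Kiefer and Wolfowitz \cite{kiefer}, and the link between scoring and experimental design was made in \cite{oed}. Theorem~\ref{thm:mean} uses the separation of scaling and rotation developed for the verification of linear dynamical systems \cite{kelmendi,karimov,aghamov}.

Section~\ref{sec:setting} recalls the scores, and Section~\ref{sec:limit} derives the limit problems. Section~\ref{sec:conv} analyzes convergence. Section~\ref{sec:robust} constructs the horizon-independent allocations, and Section~\ref{sec:concl} concludes.

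{\it Notation:}
We write $\Delta=\{p\in\R^m: p\ge0,\ \one^\top p=1\}$ and $\bar p=\one/m$. Standard basis vectors of any dimension are denoted by $e_i$, and the imaginary unit by $\iu$. The symbol $\|\cdot\|$ denotes the Euclidean norm, the spectral norm, or the norm of $L^2(0,\infty)$, and $\preceq$ is the Loewner order. ``Almost every'' and ``null'' refer to Lebesgue measure. In $O(\e^{-\gamma T})$, the constant $\gamma>0$ depends on the system and may change between occurrences. We use the standard facts that sets defined by first-order formulas in polynomial inequalities are semialgebraic, and that semialgebraic sets with empty interior are null \cite{dries}.

\section{Controllability Allocation Scoring}\label{sec:setting}

Following \cite{sato}, consider
\begin{equation}
\dot x=Ax+B_0\diag(\sqrt{p_1},\ldots,\sqrt{p_m})u,\qquad y=Cx,
\end{equation}
where $A\in\R^{n\times n}$, $B_0=[\,b_1\ \cdots\ b_m\,]$, and $C\in\R^{r\times n}$ has full row rank. The allocation set is $\Delta$ throughout. The output controllability Gramian is $W(p,T)=\sum_ip_iW_i(T)$, where
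\begin{equation}
W_i(T)=\int_0^T C\e^{At}b_ib_i^\top\e^{A^\top t}C^\top\D t .
\end{equation}
We always impose output controllability, which does not depend on $T$.

\begin{assumption}\label{ass:oc}
$W(\bar p,T)\succ O$ for $T>0$.
\end{assumption}

The two criteria are
\begin{equation*}
f_T(p)=-\log\det W(p,T),\qquad g_T(p)=\tr\bigl(W(p,T)^{-1}\bigr).
\end{equation*}
Their sets of minimizers over $\{p\in\Delta:W(p,T)\succ O\}$ are denoted by $\mathcal S_V(T)$ and $\mathcal S_A(T)$. These sets are nonempty, compact, and convex \cite[Section~III]{sato}, and their elements are the volumetric and average-energy CASs. The \emph{TCS setting} is
\begin{equation}\label{eq:tcs}
r=m,\qquad C=B_0^\top=\begin{pmatrix}I_m&O\end{pmatrix},
\end{equation}
where the target nodes have been numbered first. The scores are then called the target VCS and the target AECS. The case $m=n$ gives the full-state scores.

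Let $\bullet\in\{V,A\}$. We call $p$ \emph{a limit} of the score if some selection $p(T)\in\mathcal S_\bullet(T)$ tends to $p$ as $T\to\infty$. We say that the score \emph{converges} if all selections tend to the same point.

\section{Long-Horizon Limit Problems}\label{sec:limit}

\subsection{Arbitrary Systems}

Restricting the system to the reachable subspace of $(A,B_0)$ leaves $W_i(T)$ unchanged, and $C$ keeps full row rank by Assumption~\ref{ass:oc}. In this subsection we therefore take $(A,B_0)$ to be controllable.

Use real Jordan coordinates $A=\diag(A_u,A_c,A_s)$, where the blocks have eigenvalues with positive, zero, and negative real parts. Let
\[
D(T)=\diag(\e^{A_uT},D_c(T),I),
\]
where $D_c(T)$ is diagonal and scales each Jordan chain of length $l$ by $T^{l-1/2},\ldots,T^{1/2}$. By \cite[Theorem~1]{umezu}, applied to $b_ib_i^\top$, the limit
\begin{equation}\label{eq:us}
\Xi_i=\lim_{T\to\infty}D(T)^{-1}\!\int_0^T\!\e^{At}b_ib_i^\top\e^{A^\top t}\D t\;D(T)^{-\top}
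\end{equation}
exists and is block diagonal. That theorem also identifies the blocks of $\sum_i\Xi_i$. The unstable and stable blocks are the infinite-horizon Gramians of $-A_u$ and $A_s$. In complex Jordan coordinates, each imaginary eigenvalue contributes the Gram matrix in $L^2(0,1)$ of the functions $\beta t^j/j!$, $0\le j<l$. Here $l$ ranges over the sizes of its Jordan blocks, and $\beta$ is the last row of $B_0$ in the corresponding block. These rows are linearly independent by the Popov--Belevitch--Hautus test. Hence $\sum_i\Xi_i\succ O$.

For $G\succeq O$ and $L\ne O$ in $\R^{r\times r}$, define
\begin{equation}
\psi(G,L)=\inf_{Y:\ \tr(Y^\top L)\ne0}\ \frac{\tr(Y^\top GY)}{(\tr(Y^\top L))^2}.
\end{equation}
This function is jointly upper semicontinuous, and it is monotone and positively homogeneous in $G$. For $G\succ O$, the Cauchy--Schwarz inequality gives $\psi(G,L)=1/\tr(L^\top G^{-1}L)$.

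Finally, let $\Omega$ be the skew-symmetric matrix that contains the rotation parts of the Jordan blocks of $A_u$ and is zero elsewhere. Thus $\Omega=O$ unless $A$ has a nonreal eigenvalue with positive real part.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:oc}, there are matrices $S(T)$, nonsingular for large $T$, a matrix $Z$ of full row rank $r$, and $L\neq O$ with the following properties. With $G(p,R)=\sum_ip_iZR\,\Xi_iR^\top Z^\top$,
\begin{equation}\label{eq:scaled}
S(T)W(p,T)S(T)^\top-G(p,\e^{\Omega T})\to O
\end{equation}
uniformly on $\Delta$, and $S(T)/\|S(T)\|\to L$. Moreover, suppose that $T_\nu\to\infty$, $\e^{\Omega T_\nu}\to R$, and $\mathcal S_\bullet(T_\nu)\ni p_\nu\to p$. Then $p$ maximizes over $\Delta$ the function $\det G(\cdot,R)$ if $\bullet=V$, and $\psi(G(\cdot,R),L)$ if $\bullet=A$.
\end{theorem}

\begin{IEEEproof}
We have $D(T)=D_0(T)\e^{\Omega T}$, where each entry of $D_0(T)$ is a finite sum of terms $cT^a\e^{bT}$ with real $a,b,c$. The same is true of each minor of $CD_0(T)$. A nonzero sum of this kind is asymptotic to its leading term.

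Choose an $r\times r$ submatrix $M(T)$ of $CD_0(T)$ whose determinant has the largest order of growth, and set $S=M^{-1}$. By Cramer's rule, each nonzero entry of $SCD_0$ is, up to sign, an $r\times r$ minor divided by $\det M$. Hence $SCD_0$ converges. Its limit $Z$ contains $I_r$ as a submatrix. Comparing leading terms in the adjugate of $M$ shows that $S/\|S\|$ also converges. Since $\e^{\Omega T}$ is orthogonal, \eqref{eq:us} gives \eqref{eq:scaled}.

Put $G_\nu(q)=S(T_\nu)W(q,T_\nu)S(T_\nu)^\top$ and $L_\nu=S(T_\nu)/\|S(T_\nu)\|$. For $\bullet=V$, the point $p_\nu$ maximizes $\det G_\nu$, and the claim follows from uniform convergence. For $\bullet=A$, we have $g_{T_\nu}(q)=\|S(T_\nu)\|^2/\psi(G_\nu(q),L_\nu)$. If $q\in\Delta$ has positive entries, then $G(q,R)\succ O$, and therefore
\begin{align*}
\psi(G(p,R),L)&\ge\limsup\psi(G_\nu(p_\nu),L_\nu)\\
&\ge\lim\psi(G_\nu(q),L_\nu)=\psi(G(q,R),L).
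\end{align*}
For arbitrary $q\in\Delta$, apply this to $(1-t)q+t\bar p$, whose value is at least $(1-t)\psi(G(q,R),L)$, and let $t\downarrow0$.
\end{IEEEproof}

If $\Omega=O$, there is a single limit problem, and the score converges whenever its solution is unique. This includes all marginally stable systems. Only modes that both grow exponentially and oscillate can make the limit problem depend on a phase.

\subsection{Nondegenerate Systems}

For typical systems, the limit problems have a simple explicit form. Order the eigenvalues of $A$ so that $\re\lambda_1\ge\cdots\ge\re\lambda_n$, and let $v_1,\ldots,v_n$ be corresponding eigenvectors.

\begin{assumption}\label{ass:nd}
(i) The eigenvalues are simple, none is on the imaginary axis, and two distinct eigenvalues have equal real parts only if they are conjugate. (ii) Each pair $(A,b_i)$ is controllable. (iii) The vectors $Cv_1,\ldots,Cv_r$ are linearly independent.
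\end{assumption}

For fixed $C$ and fixed nonzero $b_1,\ldots,b_m$, this assumption holds for almost every $A$. Indeed, the matrices violating it form a semialgebraic set. A small perturbation gives (i). If we then write $A=V\Lambda V^{-1}$ with $\Lambda$ in real Jordan form, (ii) and (iii) fail only for $V$ in a proper algebraic set. So the violating set has empty interior.

Table~\ref{tab:types} divides these systems into four types. It also defines the terms \emph{steady} and \emph{oscillatory} for each score.

\begin{table}[t]
\centering
\caption{The four types of nondegenerate systems.}
\label{tab:types}
\begin{tabular}{llll}
\toprule
Type & Condition & Volume & Energy\\
\midrule
stable & $\re\lambda_r<0$ & steady & steady\\
real & $\lambda_r$ real, $\lambda_r>0$ & steady & steady\\
inner & $\re\lambda_r>0$, $\lambda_r=\bar\lambda_{r-1}$ & steady & oscillatory\\
split & $\re\lambda_r>0$, $\lambda_r=\bar\lambda_{r+1}$ & oscillatory & oscillatory\\
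\bottomrule
\end{tabular}
\end{table}

Suppose first that $\sigma:=\re\lambda_r>0$, and let $\omega=|\im\lambda_r|$. Choose real coordinates in which $A=\diag(A_1,A_2,A_3)$, where the blocks have eigenvalues with real parts greater than, equal to, and less than $\sigma$. In the real type, $A_2=\sigma$ and we put $R_\theta=1$. In the inner and split types, we take
\[
A_2=\begin{pmatrix}\sigma&-\omega\\ \omega&\sigma\end{pmatrix},\qquad
R_\theta=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.
\]
Partition $b_i$ and $C=(C_1\ C_2\ C_3)$ accordingly, and define
\begin{equation}\label{eq:X}
X(p)=\sum_ip_i\int_0^\infty\xi_i\xi_i^\top\D s,\quad
\xi_i(s)=\begin{pmatrix}\e^{-A_1s}b_{i1}\\ \e^{-A_2s}b_{i2}\end{pmatrix}.
\end{equation}

In the stable type, let $A_1$ and $A_2$ be the unstable and stable parts of $A$, and put $\sigma=\omega=0$ and $R_\theta=I$. Define $X(p)$ to be block diagonal, with $X_{11}(p)$ as in \eqref{eq:X} and $X_{22}(p)=\sum_ip_i\int_0^\infty\e^{A_2t}b_{i2}b_{i2}^\top\e^{A_2^\top t}\D t$.

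In all types, $X(p)$ is obtained from Lyapunov equations, and $X(p)\succ O$ for every nonzero $p\ge0$ by (ii). Let $k<r$ be the size of $A_1$; empty blocks are omitted. By (iii), $C_1$ has full column rank. Let the columns of $N\in\R^{r\times(r-k)}$ be an orthonormal basis of the orthogonal complement of its range. Then $H=N^\top C_2$ has full row rank, again by (iii). Set
\begin{equation}
\Sigma=X_{22}-X_{21}X_{11}^{-1}X_{12},\quad
\Sigma_\theta=HR_\theta\Sigma R_\theta^\top H^\top .
\end{equation}
The number $w^\top\Sigma(p)w$ is the minimum of the quadratic form $X(p)$ over vectors with second block $w$. Hence $\Sigma(p)$ is homogeneous of degree one and concave in the Loewner order. The \emph{limit problems at phase $\theta$} minimize over $\Delta$ the convex functions
\begin{align}
f(p,\theta)&=-\log\det X_{11}(p)-\log\det\Sigma_\theta(p),\\
g(p,\theta)&=\tr\bigl(\Sigma_\theta(p)^{-1}\bigr).
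\end{align}
Both are $\pi$-periodic in $\theta$. For a steady score, the objective does not depend on $\theta$. In the inner type, this holds for $f$ because $H$ is square.

\begin{lemma}\label{lem:limit}
Under Assumption~\ref{ass:nd}, there is a function $c_0(T)$ such that, uniformly for $p\in\Delta$,
\begin{align}
f_T(p)&=c_0(T)+f(p,\omega T)+O(\e^{-\gamma T}),\label{eq:flim}\\
\e^{2\sigma T}W(p,T)^{-1}&=N\Sigma_{\omega T}(p)^{-1}N^\top+O(\e^{-\gamma T}).\label{eq:Wlim}
\end{align}
In particular, $\e^{2\sigma T}g_T(p)=g(p,\omega T)+O(\e^{-\gamma T})$.
\end{lemma}

\begin{IEEEproof}
With $C_1^\dagger=(C_1^\top C_1)^{-1}C_1^\top$, take
\[
S(T)=\begin{pmatrix}\e^{-A_1T}C_1^\dagger\\ \e^{-\sigma T}N^\top\end{pmatrix},\qquad
J_T=\diag(I,HR_{\omega T}).
\]
Let $\sigma>0$. Since $N^\top C_1=O$ and the real parts in the three blocks are strictly separated,
\[
S(T)C\e^{A(T-s)}b_i=J_T\xi_i(s)+O(\e^{-\gamma T})
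\]
uniformly for $0\le s\le T$. Integration gives
\begin{equation}\label{eq:SWS}
S(T)W(p,T)S(T)^\top=J_TX(p)J_T^\top+O(\e^{-\gamma T}).
\end{equation}
In the stable type, the two blocks of $S(T)C\e^{A(T-s)}b_i$ are $\e^{-A_1s}b_{i1}+O(\e^{-\gamma T})$ and $H\e^{A_2(T-s)}b_{i2}$. Their product is uniformly exponentially small, so \eqref{eq:SWS} holds again.

The matrices $J_TX(p)J_T^\top$ are uniformly positive definite and have Schur complement $\Sigma_{\omega T}(p)$. Taking determinants gives \eqref{eq:flim}. Finally, $W^{-1}=S^\top(SWS^\top)^{-1}S$, and $\e^{\sigma T}S(T)$ tends exponentially fast to the matrix with block rows $O$ and $N^\top$. This gives \eqref{eq:Wlim}.
\end{IEEEproof}

Uniform convergence has the following immediate consequence.

\begin{corollary}\label{cor:phase}
Under Assumption~\ref{ass:nd}, let $T_\nu\to\infty$ and $\omega T_\nu\to\theta$ modulo $\pi$. Then every cluster point of a sequence $p_\nu\in\mathcal S_\bullet(T_\nu)$ solves the limit problem at phase $\theta$. Hence a limit of the score solves the limit problem at every phase.
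\end{corollary}

The phase dependence can reverse a node ranking infinitely often.

\begin{example}[A directed triangle]\label{ex:triangle}
Consider the TCS setting with $n=3$, $m=2$, and
\[
A=\begin{pmatrix}1&0&1\\1&1&0\\0&1&1\end{pmatrix}.
\]
By cyclic symmetry and convexity, the uniform allocation solves both full-state problems at every horizon. The eigenvalues are $2$ and $1/2\pm\iu\omega$ with $\omega=\sqrt3/2$, so the target problem is of split type. We have
\[
(\e^{At})_{ji}=\tfrac13\e^{2t}+\tfrac23\e^{t/2}\cos\bigl(\omega t+\tfrac{2\pi}3(i-j)\bigr),
\]
and $N$ is proportional to $(1,-1)^\top$. Up to a fixed diagonal scaling, $J_TX(e_i)J_T^\top$ is thus the Gram matrix of $\e^{-2s}$ and $\e^{-s/2}\cos(\phi_i-\omega s)$, where $\phi_1=\omega T+\pi/6$ and $\phi_2=\phi_1+2\pi/3$. Its $(1,1)$ entry is $1/4$, and its $(1,2)$ and $(2,2)$ entries are
\[
u_i=\frac{5\cos\phi_i+\sqrt3\sin\phi_i}{14},\quad
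d_i=\frac12+\frac{\cos(2\phi_i-\pi/3)}4 .
\]
Both limit problems therefore maximize $\sum_ip_id_i-4(\sum_ip_iu_i)^2$. At the phases $\pi/6$ and $\pi/2$, this function equals
\[
\frac58-\frac{(4p_1-5p_2)^2}{49}\quad\text{and}\quad
\frac14+\frac{3p_2}8-\frac{(1+3p_2)^2}{49},
\]
respectively. By Corollary~\ref{cor:phase}, both target scores tend to $(5/9,4/9)$ along $\omega T\in\pi/6+\pi\mathbb N$, and to $(5/16,11/16)$ along $\omega T\in\pi/2+\pi\mathbb N$.
\end{example}

\section{Convergence Analysis of Target Controllability Scores}\label{sec:conv}

Throughout this section, we work in the TCS setting \eqref{eq:tcs}.

\subsection{A Criterion for Almost All Networks}

A steady limit problem could have several solutions, and a phase-dependent objective could have a phase-independent minimizer. To control both possibilities, we vary the units in which the target nodes are measured.

For $c\in\R^m_{>0}$, let $\Gamma=\diag(\sqrt{c_1},\ldots,\sqrt{c_m})$ and
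\[
A^c=\diag(\Gamma,I)\,A\,\diag(\Gamma,I)^{-1}.
\]
This transformation preserves Assumption~\ref{ass:nd}. The output Gramian of $A^c$ at $p$ is $\Gamma W(q,T)\Gamma$, where $q_j=p_j/c_j$. Let $E_j(q,\theta)=e_j^\top N\Sigma_\theta(q)^{-1}N^\top e_j$, and define
\[
F(q,\theta,c)=\begin{cases}\exp(f(q,\theta)/m)&\text{for the VCS},\\ \sum_jE_j(q,\theta)/c_j&\text{for the AECS}.\end{cases}
\]
By Lemma~\ref{lem:limit}, the limit problem of $A^c$ is equivalent to
\begin{equation}\label{eq:Pc}
\text{minimize } F(q,\theta,c)\quad\text{subject to } q\ge0,\ c^\top q=1 .
\end{equation}
The function $F$ is positive, smooth, and homogeneous of degree $-1$ in $q$. So the solutions of \eqref{eq:Pc} minimize $(c^\top q)F(q,\theta,c)$ over all nonzero $q\ge0$.

For a nonzero $2\times2$ matrix $Y\succeq O$, define its \emph{shape} by
\[
\sh(Y)=(Y_{11}-Y_{22}+2\iu Y_{12})/\tr Y .
\]
The eigenvalues of $Y$ are $\frac12(1\pm|\sh(Y)|)\tr Y$. In the inner and split types, write $\zeta(q)=\sh(\Sigma(q))$. For an oscillatory score, put
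\begin{equation}\label{eq:a}
a(q)=\begin{cases}
(\det X_{11}(q)\,\tr\Sigma(q))^{-1/m}&\text{(split, VCS)},\\
1/\tr\Sigma(q)&\text{(split, AECS)},\\
\tr(\Sigma(q)^{-1})&\text{(inner, AECS)}.
\end{cases}
\end{equation}
Below, $\partial_j$ denotes differentiation with respect to $q_j$.

\begin{lemma}\label{lem:kkt}
Suppose that Assumption~\ref{ass:nd} holds and the score is oscillatory. There is a function $\kappa(c)$, nonzero for almost every $c$, with the following property. If $q$ solves \eqref{eq:Pc} for every $\theta$, then
\begin{equation}\label{eq:kkt}
-\partial_j\log a(q)\le c_j\qquad(j=1,\ldots,m).
\end{equation}
If also $q_j>0$, then equality holds and $\kappa(c)\,\partial_j\zeta(q)=0$.
\end{lemma}

\begin{IEEEproof}
Direct calculation gives $\sh(Y^{-1})=-\sh(Y)$ and
\[
\tr(QR_\theta YR_\theta^\top)=\frac{\tr Q\,\tr Y}2\Bigl(1+\re\bigl(\overline{\sh(Q)}\sh(Y)\e^{2\iu\theta}\bigr)\Bigr).
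\]
Hence, up to a positive factor depending only on $c$,
\[
F=a(q)\bigl(1+\re(\kappa(c)\zeta(q)\e^{2\iu\theta})\bigr)^{\rho},
\]
where $\rho=-1/m$, $-1$, and $1$ in the three cases of \eqref{eq:a}. In the split type, $\kappa=\overline{\sh(H^\top H)}$ has modulus one. In the inner type, $\kappa=-\overline{\sh(Q_c)}$, where $Q_c=\sum_jw_jw_j^\top/c_j$ and $w_j=H^{-1}N^\top e_j$. Some $w_j$ is nonzero, so the traceless part of $Q_c$ is a nonzero linear function of $(1/c_j)_j$. Thus $\kappa(c)\ne0$ almost everywhere.

The optimality condition for $\log(c^\top q)+\log F$ is
\[
c_j+\partial_j\log a+\rho\,\frac{\re(\kappa\,\partial_j\zeta\,\e^{2\iu\theta})}{1+\re(\kappa\zeta\e^{2\iu\theta})}\ge0,
\]
with equality if $q_j>0$. The denominator is positive because $|\kappa|\le1$ and $|\zeta|<1$. Multiplying by it and averaging over $\theta$ gives \eqref{eq:kkt}, with equality if $q_j>0$. In that case the numerator vanishes for every $\theta$, so $\kappa\,\partial_j\zeta=0$.
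\end{IEEEproof}

To use this lemma, we must know that $\zeta$ is not constant. We compute it at the vertices of $\Delta$. Identify $\R^2$ with $\mathbb C$, so that $A_2$ is multiplication by $\lambda=\sigma+\iu\omega$ and $b_{i2}$ is a number $\beta_i\ne0$. Define the Blaschke product
\[
\Pi(\mu)=\prod_{l=1}^k\frac{\mu-\lambda_l}{\mu+\lambda_l}.
\]

\begin{lemma}\label{lem:vertex}
Suppose that Assumption~\ref{ass:nd} holds with inner or split type. Let $\chi\in L^2(0,\infty)$ have the Laplace transform $\widehat\chi(\mu)=\Pi(\lambda)\Pi(\mu)/(\mu+\lambda)$, and put
\[
Y_i=\begin{pmatrix}-X_{11}(e_i)^{-1}X_{12}(e_i)\\ I\end{pmatrix}.
\]
Then $Y_i^\top\xi_i=(\re(\beta_i\chi),\im(\beta_i\chi))^\top$, and
\begin{equation}\label{eq:zeta}
\zeta(e_i)=\frac\sigma\lambda\cdot\frac{(\beta_i\Pi(\lambda))^2}{|\beta_i\Pi(\lambda)|^2}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
By controllability, the components of $\e^{-A_1s}b_{i1}$ span $\mathcal E=\operatorname{span}_{\mathbb C}\{\e^{-\lambda_ls}:l\le k\}$. This space is closed under conjugation. The function $Y_i^\top\xi_i$ is obtained from $\e^{-A_2s}b_{i2}$ by subtracting the orthogonal projection of each component onto $\mathcal E$, and its Gram matrix is $\Sigma(e_i)$.

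The residue of $\widehat\chi$ at $-\lambda$ is $\Pi(\lambda)\Pi(-\lambda)=1$, and its other poles are $-\lambda_1,\ldots,-\lambda_k$. So $\chi-\e^{-\lambda s}\in\mathcal E$. Also $\widehat\chi(\lambda_l)=0$ for $l\le k$, so $\chi\perp\mathcal E$. This proves the first claim, and it gives
\[
\int\chi^2=\widehat\chi(\lambda)=\frac{\Pi(\lambda)^2}{2\lambda},\quad
\int|\chi|^2=\widehat\chi(\bar\lambda)=\frac{|\Pi(\lambda)|^2}{2\sigma}.
\]
Since $\zeta(e_i)=\int(\beta_i\chi)^2/\int|\beta_i\chi|^2$, we obtain \eqref{eq:zeta}.
\end{IEEEproof}

\begin{theorem}[Convergence criterion]\label{thm:generic}
Fix $1\le m\le n$. For almost every $A\in\R^{n\times n}$, Assumption~\ref{ass:nd} holds, and the following is true for both the target VCS and the target AECS.
\begin{enumerate}
\item If the score is steady, its limit problem has a unique solution, and the score converges to it.
\item If the score is oscillatory, it has no limit other than possibly a vertex of $\Delta$. For all but finitely many $\theta$ modulo $\pi$, the limit problem has a unique solution, which the score approaches whenever $T\to\infty$ with $\omega T\to\theta$ modulo $\pi$.
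\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Call $A$ \emph{admissible} if it satisfies Assumption~\ref{ass:nd} and, in the inner and split types, $\beta_i/\beta_j\notin\R$ for $i\ne j$. The added condition says that certain $2\times2$ minors of $V^{-1}$ are nonzero. So almost every $A$ is admissible, by the argument following Assumption~\ref{ass:nd}. By Corollary~\ref{cor:phase}, it suffices to prove two properties for almost every admissible $A$:
\begin{itemize}
\item[(U)] The limit problem has a unique solution for all but finitely many phases modulo $\pi$.
\item[(N)] For an oscillatory score, only a vertex can solve the limit problem at every phase.
\end{itemize}
We first fix an admissible $A$ and prove them for $A^c$, for almost every $c$.

\emph{Step 1: Property (U).} Fix $\theta$. We claim that all solutions of \eqref{eq:Pc} for the AECS have the same values $E_j$. Either $E_j$ vanishes identically, or
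\[
1/E_j(q,\theta)=\min\{y^\top\Sigma_\theta(q)y:\ y^\top N^\top e_j=1\}
\]
is positive and concave in $q$. At the midpoint of two solutions, each nonzero $E_j$ is therefore at most the harmonic mean of its two values. If these values differed for some $j$, the midpoint would be strictly better. This proves the claim. Consequently, for either criterion, $\partial F/\partial c_j$ has the same value at all solutions.

The value function $v(c)=\min_{q\in\Delta}(c^\top q)F(q,\theta,c)$ is positive and locally Lipschitz, hence differentiable almost everywhere. Let $c$ be a point of differentiability, and let $q$ solve \eqref{eq:Pc}. The function $c'\mapsto(c'^\top q)F(q,\theta,c')-v(c')$ is nonnegative and vanishes at $c$. Thus
\[
\frac{\partial v}{\partial c_j}(c)=q_jv(c)+\frac{\partial F}{\partial c_j}(q,\theta,c),
\]
which determines $q$. By Fubini's theorem, for almost every $c$, the solution is unique for almost every $\theta$. The exceptional points $(\cos\theta,\sin\theta)$ form a semialgebraic subset of the circle, so there are finitely many.

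\emph{Step 2: Property (N).} Let $I\subseteq\{1,\ldots,m\}$ have at least two elements. Regard $\zeta$ and $a$ as functions on the orthant $\R^I_{>0}$ of vectors with support $I$. By admissibility and \eqref{eq:zeta}, the values $\zeta(e_i)$ are distinct. By continuity, the rational function $\zeta$ is not constant on this orthant. Hence
\[
\mathcal C_I=\{q\in\R^I_{>0}:\partial_j\zeta(q)=0\text{ for all }j\in I\}
\]
is null in $\R^I$. So is its image under the smooth map $q\mapsto(-\partial_j\log a(q))_{j\in I}$, and this image does not depend on $c$. Suppose that $\kappa(c)\ne0$ and that some $q$ with support $I$ solves \eqref{eq:Pc} for every $\theta$. By Lemma~\ref{lem:kkt}, $(c_j)_{j\in I}$ lies in this image. There are finitely many $I$, so (N) holds for almost every $c$.

\emph{Step 3: From $c$ to $A$.} Let $\mathcal N$ be the set of admissible matrices violating (U) or (N). Block diagonalization, the Lyapunov equations, and optimality in the limit problems are all expressible by first-order formulas. Hence $\mathcal N$ is semialgebraic, and thus measurable. By Steps 1 and 2, $\{(A,c):A^c\in\mathcal N\}$ is null. So $\{A:A^c\in\mathcal N\}$ is null for some $c$. Since $A\mapsto A^c$ is a linear bijection, $\mathcal N$ is null.
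\end{IEEEproof}

\begin{remark}
The exception for vertices cannot be dropped. In the split type, $\partial_j\log F$ does not depend on $c$. If $c_j/c_i$ is large for all $j\ne i$, then $e_i/c_i$ satisfies the optimality inequalities for \eqref{eq:Pc} strictly at every phase. The scores of $A^c$ then converge to $e_i$.
\end{remark}

\subsection{Gaussian Networks}

We now show that the vertex exception is negligible in large random networks. This determines how often the scores fail to converge.

\begin{theorem}\label{thm:gauss}
Let $A\in\R^{n\times n}$ have independent Gaussian entries with mean zero and variance $1/n$. Let $n_V$ and $n_A$ count the values $m\in\{1,\ldots,n\}$ for which the target VCS and the target AECS, respectively, of the nodes $1,\ldots,m$ have no limit. Then, in probability as $n\to\infty$,
\[
n_V/n\to1/4,\qquad n_A/n\to1/2 .
\]
\end{theorem}

\begin{IEEEproof}
Almost surely, Theorem~\ref{thm:generic} applies for every $m$. The empirical spectral distribution of $A$ converges in probability to the uniform law on the unit disk \cite{tao}, and $\|A\|\le3$ with probability tending to one \cite{geman}. We work on the latter event.

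There are $n/4+o(n)$ eigenvalues $\lambda=\sigma+\iu\omega$ with $\sigma,\omega>0$. Each belongs to a pair $(\lambda_{k+1},\lambda_{k+2})$, which gives the split type for $m=k+1$ and the inner type for $m=k+2$. For all other $m$, both scores are steady. This proves the upper bounds on $n_V$ and $n_A$.

Fix $\varepsilon>0$, and call a pair \emph{regular} if $\sigma\ge\varepsilon$, $\omega\ge\varepsilon$, and $k\ge\varepsilon n$. With probability tending to one, all but $O(\varepsilon n)$ of the pairs are regular. It therefore suffices to show that, with probability tending to one, no oscillatory score associated with a regular pair has a vertex as a limit. Below, $K$ and $\delta$ denote positive constants depending only on $\varepsilon$.

\emph{Step 1: A consequence of optimality.} Suppose that $e_i$ is such a limit. Put $\Sigma^{(j)}=\partial_j\Sigma(e_i)=Y_i^\top X(e_j)Y_i\succeq O$, so that $\Sigma^{(i)}=\Sigma(e_i)$. By \eqref{eq:zeta}, $|\zeta(e_i)|=\sigma/|\lambda|$. Hence the eigenvalues of $\Sigma^{(i)}$ are distinct, and their ratio is at most $K$. Corollary~\ref{cor:phase} and \eqref{eq:kkt} with $c=\one$ give $\tr\Sigma^{(j)}\le m\tr\Sigma^{(i)}$ in the split type, and
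\[
\tr\bigl((\Sigma^{(i)})^{-2}\Sigma^{(j)}\bigr)\le\tr\bigl((\Sigma^{(i)})^{-1}\bigr)
\]
in the inner type. In both cases, $\tr\Sigma^{(j)}\le Kn\lambda_{\min}(\Sigma^{(i)})$.

Let $w$ be an eigenvector of $\Sigma^{(i)}$ for its smaller eigenvalue. Let $z\in\R^n$ represent, in the original coordinates, the linear functional that applies $w^\top Y_i^\top$ to the first two modal blocks of the state. Scale $w$ so that $\|z\|=1$. The functions
\[
\varphi_j(s)=z^\top\e^{-As}e_j=w^\top Y_i^\top\xi_j(s)
\]
satisfy $\|\varphi_j\|^2=w^\top\Sigma^{(j)}w$. Therefore
\begin{equation}\label{eq:compare}
\|\varphi_j\|^2\le Kn\|\varphi_i\|^2\qquad(j\le m).
\end{equation}

\emph{Step 2: The function $\varphi_i$ is exponentially small.} By Lemma~\ref{lem:vertex}, $\varphi_i$ is a linear combination of $\chi$ and $\bar\chi$. Taking Laplace transforms gives an identity of rational functions,
\[
z^\top(\mu I+A)^{-1}e_i=\Pi(\mu)\frac{\alpha_1\mu+\alpha_0}{(\mu+\lambda)(\mu+\bar\lambda)} .
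\]
At $\mu=-t$ with $t\in\{4,5\}$, the left side has modulus at most one, whereas
\[
|\Pi(-t)|^2=\prod_{l\le k}\Bigl(1+\frac{4t\re\lambda_l}{|t-\lambda_l|^2}\Bigr)\ge(1+\varepsilon/4)^{\varepsilon n}.
\]
These two evaluations give $|\alpha_0|+|\alpha_1|\le K\e^{-\delta n}$. Since $|\Pi|=1$ on the imaginary axis, Plancherel's theorem yields $\|\varphi_i\|\le K\e^{-\delta n}$.

\emph{Step 3: The target entries of $z$ are exponentially small.} With $\widetilde A=\diag(A_1,A_2)$ and $b=\xi_j(0)$, we have $\widetilde AX(e_j)+X(e_j)\widetilde A^\top=bb^\top$. Hence $b^\top X(e_j)^{-1}b=2\tr\widetilde A\le6n$. By the Cauchy--Schwarz inequality, $z_j^2=\varphi_j(0)^2\le6n\|\varphi_j\|^2$. Together with \eqref{eq:compare}, this gives
\begin{equation}\label{eq:small}
|z_j|\le Kn\,\e^{-\delta n}\qquad(j\le m).
\end{equation}

\emph{Step 4: This is unlikely.} For every regular pair and every node $i$, the vector $\pm z$ is determined by $(A,k,i)$ alone. Indeed, it is unaffected by the choice of coordinates in the first block, and the coordinates in the second block are unique up to a rotation and a scalar factor. Replacing $A$ by $UAU^\top$, where $U$ is orthogonal and $Ue_i=e_i$, thus replaces $\pm z$ by $\pm Uz$. This operation preserves the law, the spectrum, and the norm of $A$. Take $U$ uniformly distributed and independent of $A$. The component of $Uz$ orthogonal to $e_i$ then has a uniformly distributed direction. Hence, for $j\ne i$, the probability that the pair is regular with $|z_i|\le1/2$ and $|z_j|\le\eta$ is at most $K\sqrt n\,\eta$.

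Since $m\ge2$, we can apply \eqref{eq:small} to $i$ and to some $j\in\{1,2\}\setminus\{i\}$. A union bound over $k$ and $i$ gives total probability at most $Kn^{7/2}\e^{-\delta n}$ for large $n$. This tends to zero.
\end{IEEEproof}

In the Laplacian experiments of \cite{sato}, the AECS was less sensitive to the horizon than the VCS. For Gaussian networks, it is the AECS that fails to converge twice as often.

\subsection{Cooperative and Laplacian Networks}

Laplacian matrices form a null set, so Theorem~\ref{thm:generic} says nothing about them. We treat them by a maximum principle, which does not require the limit problem to have a unique solution. A network is \emph{cooperative} if the off-diagonal entries of $A$ are nonnegative. We write $T^{O(1)}$ for a fixed power of $T$ that depends on the system.

\begin{lemma}\label{lem:max}
Let $A$ be cooperative with no eigenvalue of positive real part. Then, for all large $T$ and all $x\in\R^m$,
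\[
\|x\|\le T^{O(1)}\Bigl\|\sum_ix_iW_i(T)\Bigr\| .
\]
\end{lemma}

\begin{IEEEproof}
The diagonal of $\sum_ix_iW_i(T)$ is $M(T)x$, where
\[
M(T)_{ji}=\int_0^T\bigl((\e^{At})_{ji}\bigr)^2\D t\qquad(i,j\le m).
\]
It suffices to bound $M(T)^{-1}$ polynomially. The entries of $M(T)$ grow at most polynomially. After the strongly connected components of the network are suitably ordered, $M(T)$ is block triangular. Each diagonal block is the matrix of the same form for one component. We may therefore assume that $A$ is irreducible.

By the Perron--Frobenius theorem, there is $v>0$ with $Av\le0$. A diagonal similarity changes $M(T)$ only by fixed diagonal factors, so we may assume that $A\one\le0$. The same theorem shows that $\e^{At}$ converges exponentially fast. Consequently, the matrix
\[
M'(T)_{ji}=\int_0^\infty\e^{-t/T}\bigl((\e^{At})_{ji}\bigr)^2\D t
\]
satisfies $M'(T)-M(T)=O(1/T)$.

For $x\ne0$, let $Y=\diag(x_1,\ldots,x_m,0,\ldots,0)$ and $U=\int_0^\infty\e^{-t/T}\e^{At}Y\e^{A^\top t}\D t$. Then
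\begin{equation}\label{eq:lyap}
U/T-AU-UA^\top=Y .
\end{equation}
Let $U_{jl}$ be an entry of largest modulus. Replacing $x$ by $-x$ if necessary, assume that $U_{jl}>0$. Cooperativity and $A\one\le0$ give $(AU)_{jl}\le0$ and $(UA^\top)_{jl}\le0$. By \eqref{eq:lyap}, $Y_{jl}>0$. Hence $j=l\le m$ and $U_{jl}=(M'(T)x)_j$. Using \eqref{eq:lyap} again,
\[
\|x\|_\infty\le(1/T+2\|A\|_\infty)\,\|M'(T)x\|_\infty .
\]
Thus $M'(T)^{-1}$ is bounded for large $T$, and so is $M(T)^{-1}$.
\end{IEEEproof}

\begin{theorem}\label{thm:coop}
Let $A$ be cooperative with no eigenvalue of positive real part. Then, for every target set, both the target VCS and the target AECS converge. In particular, this holds when $-A$ is the Laplacian of any directed graph with nonnegative weights.
\end{theorem}

\begin{IEEEproof}
For large $\alpha$, the matrix $A+\alpha I$ is nonnegative and has spectral radius at most $\alpha$. So zero is the only possible eigenvalue of $A$ on the imaginary axis. It follows that
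\[
W_i(T)=P_i(T)+O(\e^{-\gamma T})
\]
with symmetric matrix polynomials $P_i$. Let $h_T$ be $f_T$ or $g_T$, and let $\widetilde h_T$ be the same criterion formed from $P(p,T)=\sum_ip_iP_i(T)$.

For large $T$, both $W(\bar p,T)$ and $P(\bar p,T)$ dominate $\frac12W(\bar p,1)\succ O$. Hence $\widetilde h_T$ has a nonempty compact convex set of minimizers. Its minimum-norm element $\widetilde p(T)$ is a bounded semialgebraic function of $T$, so it converges.

Let $p$ be any minimizer of $h_T$. Both $W$ and $P$ are polynomially bounded on $\Delta$. Comparison of objective values with those at $\bar p$ therefore shows that $W(p,T)^{-1}$ and $P(\widetilde p,T)^{-1}$ have norm at most $T^{O(1)}$. The same then holds for $P(p,T)^{-1}$ and $W(\widetilde p,T)^{-1}$, and all four matrices are positive definite. Thus $|h_T-\widetilde h_T|\le T^{O(1)}\e^{-\gamma T}$ at both points, and
\begin{equation}\label{eq:gap}
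0\le h_T(\widetilde p)-h_T(p)\le T^{O(1)}\e^{-\gamma T}.
\end{equation}

At a feasible point with Gramian $W$, write $W_x=\sum_ix_iW_i(T)$. The second derivatives in the direction $x$ satisfy
\begin{align*}
x^\top\nabla^2f_T\,x&=\tr\bigl((W^{-1}W_x)^2\bigr)\ge\|W\|^{-2}\|W_x\|^2,\\
x^\top\nabla^2g_T\,x&=2\tr\bigl((W^{-1}W_x)^2W^{-1}\bigr)\ge2\|W\|^{-3}\|W_x\|^2 .
\end{align*}
By Lemma~\ref{lem:max}, $h_T$ is strongly convex with modulus at least $1/T^{O(1)}$. Hence \eqref{eq:gap} gives $\|p-\widetilde p(T)\|^2\le T^{O(1)}\e^{-\gamma T}\to0$.
\end{IEEEproof}

\section{Horizon-Robust Allocations}\label{sec:robust}

We return to the general CAS setting and construct allocations that do not depend on $T$, whether or not the scores converge.

\subsection{A Sharp Factor-Two Guarantee}

Let Assumption~\ref{ass:nd} hold. For a steady score, let $p_\bullet^\circ$ be any solution of its limit problem. For an oscillatory score, choose
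\begin{align}
p_V^\circ&\in\arg\max_{p\in\Delta}\bigl(\log\det X_{11}(p)+\tfrac12\log\det\Sigma(p)\bigr),\label{eq:pV}\\
p_A^\circ&\in\arg\max_{p\in\Delta}\ \log\det\Sigma(p).\label{eq:pA}
\end{align}
These are convex programs, and neither involves a horizon or a phase.

\begin{theorem}\label{thm:robust}
Under Assumption~\ref{ass:nd},
\begin{align}
\limsup_{T\to\infty}\ \frac{\max_{p\in\Delta}\det W(p,T)}{\det W(p_V^\circ,T)}&\le2,\label{eq:two1}\\
\limsup_{T\to\infty}\ \frac{g_T(p_A^\circ)}{\min_{p\in\Delta}g_T(p)}&\le2.\label{eq:two2}
\end{align}
For a steady score, the corresponding ratio tends to one. Conversely, for every $\eta>0$, there is a system in the TCS setting with $n=3$ and $m=2$ that satisfies Assumption~\ref{ass:nd} and for which every fixed allocation makes both upper limits at least $2-\eta$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:limit}, it suffices to bound the corresponding ratios for the limit objectives at every phase. The steady case is then immediate.

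In the oscillatory case, mark values at $p^\circ_\bullet$ by a superscript $\circ$, fix $p\in\Delta$, and put $\tau=\tr((\Sigma^\circ)^{-1}\Sigma(p))$. Then $\Sigma(p)\preceq\tau\Sigma^\circ$, and hence
\begin{equation}\label{eq:dom}
\Sigma_\theta(p)\preceq\tau\,\Sigma_\theta^\circ\quad\text{for every }\theta .
\end{equation}
Concavity gives $\Sigma((1-t)p_\bullet^\circ+tp)\succeq(1-t)\Sigma^\circ+t\Sigma(p)$ for $0\le t\le1$. We insert this lower bound into \eqref{eq:pV} or \eqref{eq:pA} and differentiate at $t=0$.

For \eqref{eq:pA}, optimality yields $\tau\le2$, because $\Sigma$ is $2\times2$. By \eqref{eq:dom}, $g(p_A^\circ,\theta)\le2g(p,\theta)$, which proves \eqref{eq:two2}.

For \eqref{eq:pV}, the type is split, so $k=r-1$ and $\Sigma_\theta$ is a scalar. Optimality yields
\[
\tr\bigl((X_{11}^\circ)^{-1}X_{11}(p)\bigr)+\tau/2\le r .
\]
Apply the arithmetic--geometric mean inequality to $\tau/2$ and the $r-1$ eigenvalues of $(X_{11}^\circ)^{-1}X_{11}(p)$. This gives $\tau\det X_{11}(p)\le2\det X_{11}^\circ$. With \eqref{eq:dom}, we obtain $f(p_V^\circ,\theta)\le f(p,\theta)+\log2$, which proves \eqref{eq:two1}.

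For sharpness, take $A=\diag(\ell,A_2)$ with $\ell>\sigma=1$ and $\omega>0$, and let
\[
B_0=\begin{pmatrix}1&1\\1&0\\0&1\end{pmatrix},\qquad
C=\begin{pmatrix}1&0&-1\\0&0&1\end{pmatrix}.
\]
Assumption~\ref{ass:nd} holds with split type. Since $CB_0=I$ and $Ce_2=0$, the state basis $(b_1,b_2,e_2)$ brings the system to the form \eqref{eq:tcs}. On $\Delta$, we have $X_{11}=1/(2\ell)$ and $X_{12}=O(1/\ell)$, and $H=(0\ \ 1)$. As $\ell\to\infty$ and $\omega\downarrow0$,
\[
\Sigma_\theta(p)\to\tfrac12(p_1\sin^2\theta+p_2\cos^2\theta)
\]
uniformly in $p$ and $\theta$. For a fixed allocation $p$, both limiting ratios at phase $\theta$ equal $\max_q\Sigma_\theta(q)/\Sigma_\theta(p)$. At one of the phases $0$ and $\pi/2$, the numerator is $1/2+o(1)$ and the denominator is at most $1/4+o(1)$. This proves the last claim.
\end{IEEEproof}

\begin{remark}
If $\re\lambda_r>0$, the programs defining $p_V^\circ$ and $p_A^\circ$ depend on $C$ only through $r$. This is clear for \eqref{eq:pV} and \eqref{eq:pA}, and the steady problems maximize $\det X(p)$ or the scalar $\Sigma(p)$. For fixed $A$ and $B_0$, the same allocations therefore satisfy \eqref{eq:two1} and \eqref{eq:two2} for every target map with $r$ rows that obeys Assumption~\ref{ass:nd}.
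\end{remark}

\subsection{Time-Averaged Scores}

We finally drop Assumption~\ref{ass:nd}. Let $p_\bullet(T)$ be the minimum-norm element of $\mathcal S_\bullet(T)$. In the TCS setting, it is the only element for almost every $T$ \cite[Corollary~2]{sato}.

We use Wilkie's theorem that the real field with the exponential function is o-minimal \cite{wilkie}. Two standard consequences are needed \cite{dries}. A bounded definable function of one variable has a limit at infinity. A bounded definable function on a torus is continuous outside a null set, and is thus Riemann integrable.

\begin{theorem}\label{thm:mean}
Under Assumption~\ref{ass:oc}, for each $\bullet\in\{V,A\}$ and each bounded semialgebraic function $u:\Delta\to\R$, the limit
\begin{equation}\label{eq:mean}
\lim_{t\to\infty}\frac1t\int_0^tu(p_\bullet(T))\D T
\end{equation}
exists. In particular, $p_\bullet(T)$ has a time average, and each ranking of its entries occurs with a limiting frequency. If all eigenvalues of $A$ are real, then $p_\bullet(T)$ converges and its ranking is eventually constant.
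\end{theorem}

\begin{IEEEproof}
The additive group generated by the imaginary parts of the eigenvalues has a rationally independent basis $\omega_1,\ldots,\omega_l$. Let $z(T)=(\e^{\iu\omega_1T},\ldots,\e^{\iu\omega_lT})$, which lies on a torus in $\R^{2l}$. The entries of $W_i(T)$ are polynomials in $T$, in finitely many real exponentials $\e^{aT}$, and in the real coordinates of $z(T)$.

The map from a tuple of symmetric matrices to its minimum-norm optimal allocation is semialgebraic, where we assign $\bar p$ to infeasible tuples. Hence $u(p_\bullet(T))=U(T,z(T))$ for a bounded definable function $U$. For each $z$, the limit $U_\infty(z)=\lim_{T\to\infty}U(T,z)$ exists. The functions
\[
U_s^+(z)=\sup_{T\ge s}U(T,z),\qquad U_s^-(z)=\inf_{T\ge s}U(T,z)
\]
are bounded and definable, and they tend pointwise to $U_\infty$ as $s\to\infty$.

By Weyl's equidistribution theorem \cite{kuipers}, the time average of $U_s^\pm(z(T))$ equals $\int U_s^\pm\D z$, where $\mathrm dz$ is the normalized Haar measure. So the lower and upper limits in \eqref{eq:mean} lie between $\int U_s^-\D z$ and $\int U_s^+\D z$. By dominated convergence, both integrals tend to $\int U_\infty\D z$. This proves that \eqref{eq:mean} exists. The particular cases follow by taking $u$ to be a coordinate or the indicator function of a ranking.

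If the spectrum is real, then $l=0$, so $u(p_\bullet(T))$ is itself definable and converges. The same choices of $u$ give the last claim.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

\subsection{Summary}

Target controllability scores need not have infinite-horizon limits. For almost every network, the obstruction is an unstable conjugate pair at the $m$th position of the spectrum. In large Gaussian networks, it affects a quarter of the target sizes for the VCS and half of them for the AECS. Both scores do converge for every cooperative network without exponentially growing modes. For nondegenerate systems, a fixed allocation for each criterion asymptotically loses at most a factor of two in determinant or average energy. For every output controllable system, the minimum-norm score has a time average.

\subsection{Future Work}

Our results are asymptotic in $T$, and the horizon at which they take effect depends on spectral gaps and on the conditioning of the limiting Gramians. Bounds on this horizon that are uniform over useful classes of networks remain open. It also remains to find the best constant in Theorem~\ref{thm:robust} when several conjugate pairs share the critical real part.

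\end{document}
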